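# Least-Squares Q-Learning in Optimal Control Problems: Failure and Convergence of Normalized Advantage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized advantage functions (NAF) algorithm fits a Q-function that is quadratic in the action. For discretized control-affine problems with a smooth value function, quadratic functions are known to solve the Bellman equation very accurately. We ask whether training finds them. We study the exact least-squares fixed point, with unlimited data and arbitrary dependence on the state, as the time step tends to zero. If exploration has a fixed density and an optimal control touches the boundary of the action set, then, under a rank condition, an arbitrarily small smooth change of the running cost prevents convergence to the optimal value. No fixed finite set of action features avoids this. The failure also occurs under on-policy exploration, and it makes the greedy policy suboptimal. For the variant of NAF with known curvature, we classify all fixed exploration laws. It converges for every problem if the action set is a simplex explored at its vertices. Otherwise it diverges exponentially on some smooth problem. Finally, we give a model-free remedy. Noise of the order of the time step, added to the next state in the target, makes bounded NAF converge for every nondegenerate exploration rule, even if the value function is not differentiable. This order cannot be lowered.

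## 1 INTRODUCTION

In reinforcement learning (RL), Q-learning estimates the optimal action-value function by repeatedly regressing it on its own Bellman targets (Mnih et al., 2015). Every target contains a maximum over actions, which is expensive when actions are continuous. The NAF algorithm (Gu et al., 2016) makes this maximum cheap by using functions that are concave and quadratic in the action. One then needs to know for which problems the restriction is harmless.

Plaksin & Martyanov (2022) studied this question for time discretizations of control-affine problems with a quadratic control cost and bounded controls. They showed that the original NAF family is too small when the control bound is active, and they enlarged it. If the value function is $C^1$, the enlarged family contains a function whose Bellman residual is $o(h)$, where $h$ is the time step. Any such function has a nearly optimal greedy policy. These results led to the algorithms Bounded NAF (BNAF) and Reward-based BNAF (RB-BNAF).

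Their theorems concern the existence of a good approximation. The present paper concerns the approximation that the training loss selects. We find that the two can differ by a fixed amount, or by an exponentially large one, precisely in the case of active bounds for which BNAF was designed. The reason is that regression in the action transmits information between states strictly more slowly than the controlled system can move.

We first prove that this obstruction arises at saturated optimal controls in general problems, for all finite-dimensional convex families (Theorem 1). For NAF, BNAF and RB-BNAF, it persists under adaptive exploration and spoils the policy, even in a smooth concave problem (Theorem 2). For RB-BNAF, we determine exactly which fixed exploration laws are safe (Theorem 3). We then modify the target and prove that BNAF and RB-BNAF converge on the whole class of problems, without differentiability of the value function (Theorem 4).

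## 2 BACKGROUND

Given a frozen function $\bar Q$ and a buffer of transitions $(s,u,R,s')$, deep Q-learning minimizes

$$\mathbb E\big[\big(Q(s,u)-R-\max_{u'}\bar Q(s',u')\big)^2\big] \tag{1}$$

over $Q$ and then updates $\bar Q$. Denote by $\nu_s$ the conditional law of the action in the buffer given the state. We call it the *exploration law*.

In NAF, the dependence of $Q$ on $u$ is prescribed, while its coefficients are neural networks of $s$. We let these coefficients be arbitrary functions. Then (1) can be minimized separately at each state, and $Q(s,\cdot)$ is the $L^2(\nu_s)$-projection of the expected target onto the prescribed family. If the horizon has $k$ steps and the laws $\nu_s$ are held fixed, then $k$ updates of $\bar Q$ reach a fixed point.

This fixed point is the subject of the paper. It isolates the effect of the restriction in the action from errors of sampling, optimization and network size.

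## 3 PROBLEM STATEMENT

We maximize

$$\sigma(x(T))-\int_0^T\big(q(t,x)+u^Tr(t,x)u\big)\,dt,\qquad \dot x=F(t,x,u):=f(t,x)+g(t,x)u,\quad x(0)=z, \tag{2}$$

over measurable controls with values in a compact convex set $U\subset\mathbb R^m$ with nonempty interior. The state lies in $\mathbb R^n$. The functions $f,g,q,r$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $t$. The matrix $r$ is positive definite, and $\sigma$ is Lipschitz. Locally Lipschitz data with a bounded reachable set reduce to this case by a cutoff. The value function is denoted by $V_*$.

Put $h=T/k$ and $t_i=ih$. The discrete problem is

$$x_{i+1}=x_i+hF(t_i,x_i,u_i),\qquad J_k=\sigma(x_k)+\sum_{i<k}R(t_i,x_i,u_i)\to\max, \tag{3}$$

where $R(t,x,u)=-h(q(t,x)+u^Tr(t,x)u)$. Let $V_*^h$ be its value function. It is standard that

$$e_k:=\sup_{i,x}|V_*^h(t_i,x)-V_*(t_i,x)|\to0,$$

with $e_k=O(h)$ if the data are also Lipschitz in $t$. To see this, replace a control by its averages over the grid intervals, and use convexity of the cost and the error bound for Euler's method.

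At a position $(t,x)$, the three algorithms use the following families of functions of $u$:

$$\begin{aligned}
\mathcal C_{NAF}&=\{c-(u-\mu)^TP(u-\mu):\ c\in\mathbb R,\ \mu\in U,\ P\succeq0\},\\
\mathcal C_{B}&=\{\text{concave polynomials of degree at most }2\},\\
\mathcal C_{RB}&=\{R(t,x,u)+c+p\cdot u:\ c\in\mathbb R,\ p\in\mathbb R^m\}.
\end{aligned}$$

We have taken closures so that minimizers exist. More generally, we allow any nonempty closed convex families $\mathcal C(t,x)$ of continuous functions whose differences lie in a fixed finite-dimensional space $\mathcal F$. This includes $\mathcal C_B$, $\mathcal C_{RB}$ and, for $m=1$, $\mathcal C_{NAF}$. The space $\mathcal F$ consists of affine functions for $\mathcal C_{RB}$ and of polynomials of degree at most $2$ for the other two.

We always assume that exploration determines the fit. That is, for a constant $C_0\ge1$ independent of $k,t,x$,

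$$\max_U\varphi^2\le C_0\int\varphi^2\,d\nu_{t,x},\qquad\varphi\in\mathcal F. \tag{4}$$

Let $\xi\in\mathbb R^n$ have density $\rho(x)=c_n\exp(-\sqrt{1+|x|^2})$, and let $\delta\ge0$. A *fitted solution* is a pair of Borel functions $(Q,V)$ such that $V(t_k,\cdot)=\sigma$ and, for all $i<k$ and $x\in\mathbb R^n$,

$$\begin{aligned}
&y_{i,x}(u)=R(t_i,x,u)+\mathbb E\,V\big(t_{i+1},x+hF(t_i,x,u)+\delta\xi\big),\\
&Q(t_i,x,\cdot)=\operatorname*{argmin}_{\varphi\in\mathcal C(t_i,x)}\int(\varphi-y_{i,x})^2\,d\nu_{t_i,x},\qquad V(t_i,x)=\max_{u\in U}Q(t_i,x,u).
\end{aligned} \tag{5}$$

The existing algorithms correspond to $\delta=0$. For the three named families, (4) shows inductively that $V$ grows at most linearly, so the expectation is finite.

We call the exploration *fixed* if $\nu_{t,x}=\nu$ for all $k,t,x$. Otherwise the laws are arbitrary Borel kernels. In particular, they may depend on $k$ and on the fitted solution itself.

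## 4 LEAST-SQUARES APPROXIMATIONS OF THE Q-FUNCTION

A *face* of $U$ will mean the set of maximizers on $U$ of a nonzero linear function.

**Theorem 1.** Let $\delta=0$ and let the exploration law $\nu$ be fixed. Let $t_*<T$ and $\operatorname{rank}g(t_*,x_*)=m$. Suppose that an optimal control for the position $(t_*,x_*)$ tends, as $t\downarrow t_*$, to a point $u_*$ of a face $\Gamma$ with

$$C_0\,\nu(\Gamma)<1. \tag{6}$$

Then there exist $c>0$ and a smooth compactly supported function $\beta(t,x)$ with the following property. Let $V_*^s$ and $V^s$ be the true and fitted values for the running cost $q-s\beta$, $s\ge0$. The function $s\mapsto V_*^s(t_*,x_*)$ is strictly increasing, whereas, for all large $k$,

$$|V^s(\hat t,x_*)-V^0(\hat t,x_*)|\le s\,e^{-ck}. \tag{7}$$

Here $\hat t$ is the first grid time not earlier than $t_*$. Consequently, $V^s(\hat t,x_*)\to V_*^s(t_*,x_*)$ for at most one $s\ge0$.

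If $\nu$ has a density, then (6) holds at every boundary point of $U$. If $U$ is a ball and $m\ge2$, it holds at all but finitely many boundary points, whatever $\nu$ is. The space $\mathcal F$ is arbitrary, so passing from quadratics to polynomials of a higher fixed degree does not help.

Next we allow adaptive exploration. Consider the problem

$$n=m=T=1,\quad U=[-1,1],\quad f=q=0,\quad g=r=1,\quad z=0. \tag{8}$$

Let $\mathcal N$ be a set of probability measures on $U$ such that, for all $\nu\in\mathcal N$ and all polynomials $\varphi$ of degree at most $2$,

$$\max_U\varphi^2\le C_0\int_{[-1,1)}\varphi^2\,d\nu,\qquad\text{and}\qquad\lim_{\eta\downarrow0}\sup_{\nu\in\mathcal N}\nu\big((1-\eta,1)\big)=0. \tag{9}$$

For example, $\mathcal N$ may consist of all mixtures of clipped Gaussian laws with means in $U$ and variances in a compact subset of $(0,\infty)$. This covers on-policy exploration with Gaussian noise and replay buffers filled by earlier policies.

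**Theorem 2.** Let $\mathcal N$ satisfy (9). There exists $c>0$ such that the following statements hold for problem (8). They apply to every sequence of fitted solutions that uses one of $\mathcal C_{NAF},\mathcal C_B,\mathcal C_{RB}$, any laws $\nu_{t,x}\in\mathcal N$, and $0\le\delta\le ch$. Below, $J_k$ is the return of a greedy policy in (3).

(i) There is a concave Lipschitz $\sigma\in C^\infty$, depending only on $\mathcal N$, for which $V_*\in C^\infty$ and

$$\limsup_{k\to\infty}J_k<V_*(0,0)<\lim_{k\to\infty}V(0,0).$$

(ii) If no law in $\mathcal N$ has an atom at $1$, then for every $H>0$ there is a Lipschitz $\sigma\in C^\infty$ for which $V_*(0,0)\ge H$ and $J_k\to0$.

The problem in (i) satisfies all hypotheses of Plaksin & Martyanov (2022). Their accurate approximation even belongs to all three families. Training does not select it.

For RB-BNAF with fixed exploration, the answer is complete.

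**Theorem 3.** Use $\mathcal C_{RB}$, a fixed law $\nu$, and $\delta=0$.

(i) If $U$ is a simplex and $\nu$ is concentrated on its vertices, then for every problem (2),

$$\sup_{i,x}|V(t_i,x)-V_*(t_i,x)|\le C\sqrt h+e_k.$$

(ii) In every other case, there are a problem (2) with $C^\infty$ data and $V_*\in C^\infty$, a compact set $X$, and $c>0$ such that, for all large $k$,

$$\max_{x\in X}V(0,x)\ge e^{ck}.$$

Thus, on an interval only bang-bang exploration is safe. On a box or a ball of dimension at least two, no fixed law is safe. The overestimation in (ii) occurs with no sampling noise at all.

The proofs of Theorems 1–3 are in Appendix A.

## 5 BNAF WITH A SMOOTHED TARGET

To use $\delta>0$, replace $s'=(t',x')$ by $(t',x'+\delta\xi)$ in the target of (1). Neither the environment nor the collected data change, and no model is needed. Put

$$M=\sup\{|g(t,x)(u-v)|:\ t\in[0,T],\ x\in\mathbb R^n,\ u,v\in U\}.$$

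**Theorem 4.** Consider any problem (2), either of the families $\mathcal C_B,\mathcal C_{RB}$, and any exploration laws satisfying (4). Let $\delta>0$ and $\delta\ge4C_0^{1/4}Mh$. There are constants $C,\gamma>0$, depending only on the problem and $C_0$, such that every fitted solution has the following properties.

(i) The fitted value satisfies

$$\sup_{i,x}|V(t_i,x)-V_*(t_i,x)|\le C\delta/\sqrt h+e_k. \tag{10}$$

(ii) Suppose also that $h^{3/4}\le\delta\le h^{1/2}$. Let $\mu$ be a Borel greedy policy and let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. Apply to the deterministic system (3) the controls

$$u_i=\mu\Big(t_i,\ x_i+\delta\sum_{j<i}\xi_j\Big).$$

Then, for every initial state $z$,

$$\mathbb E J_k\ge V_*(0,z)-C(\delta/\sqrt h)^\gamma-e_k. \tag{11}$$

For $\delta$ equal to a sufficiently large multiple of $h$, the error in (10) is $O(\sqrt h)+e_k$. For a sufficiently small multiple, convergence fails by Theorem 2. Hence $h$ is the exact order of the least sufficient smoothing. The choice $\delta=h^{3/4}$ gives convergence of both the value and the return.

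The modified iteration is also stable. If every fit is computed with uniform error at most $\varepsilon h$, the bound (10) grows by only $\varepsilon T$.

The perturbation of the observed state in (ii) cannot simply be dropped. Take (8) with $\sigma(x)=|x|$, the family $\mathcal C_{RB}$ and a symmetric fixed law. The greedy action at $x=0$ is then $0$, so the plain greedy policy earns $0$, whereas $V_*(0,0)=1/4$.

Theorem 4 is proved in Appendix B.

All our results concern the fixed point (5), and we make no claims about finite networks trained by gradient descent. Two cases without smoothing remain open. One is the gradient-based variant of BNAF, whose loss couples different states. The other consists of special laws that escape our criteria when the curvature is learned, such as a law supported on $\{-1,a,1\}$ for $m=1$.

## 6 RELATED WORKS

It is classical that value iteration with least squares can diverge (Boyan & Moore, 1995; Tsitsiklis & Van Roy, 1996), and that averaging approximators are safe (Gordon, 1995). Perdomo et al. (2022) characterize stability for linear policy evaluation. The negative result closest to ours is that of Wang et al. (2021). They give a two-state example in which a Q-function additive over agents diverges under uniform exploration, and they prove local stability under nearly on-policy data. Theorems 1–3 concern the refinement of one fixed control problem. They apply even when the true value function yields an $O(h^2)$ residual, and Theorem 2 includes on-policy data.

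Standard guarantees for fitted Q-iteration require the family to be nearly closed under the Bellman operator (Munos & Szepesvári, 2008). Haußmann et al. (2026) treat continuous actions and adaptive data under such a completeness assumption. In continuous time, Mou (2026) and Yao et al. (2026) obtain guarantees for other algorithms when the dynamics are uniformly elliptic diffusions. Theorem 4 applies to deterministic dynamics and needs neither completeness nor ellipticity. The effect studied here also differs from the collapse of advantages as $h\to0$ (Tallec et al., 2019), since rescaling the advantage by $h$ does not change (5).

Several ideas in the proofs come from numerical analysis. Our obstruction is a form of the condition of Courant, Friedrichs & Lewy (1928). Here the formal domain of dependence may contain the optimal trajectory, and exponential weights show that the effective one does not. Restoring monotonicity by diffusion goes back to Lax (1954), and the rate $\sqrt h$ for monotone schemes to Crandall & Lions (1984). Fahim et al. (2011) use dominating noise to make a scheme with signed weights monotone. Lemma 2 below is a quantitative local consistency argument in the sense of Kushner & Dupuis (2001).

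Perturbing states in Q-learning is also a known form of data augmentation (Sinha et al., 2021). Our contribution on this point is to show that it turns a constrained, adaptively weighted regression into exact dynamic programming (Lemma 3), and to find the necessary order of the noise.

## A APPENDIX

At a given position, write $\nu$ for the exploration law, $\|\cdot\|$ for the norm of $L^2(\nu)$, and $\Pi y$ for the projection of $y$ onto the family. Put $\mathcal V[y]=\max_U\Pi y$. Projection onto a closed convex set is nonexpansive, so (4) gives

$$|\mathcal V[y]-\mathcal V[y']|\le\max_U|\Pi y-\Pi y'|\le\sqrt{C_0}\,\|y-y'\|. \tag{12}$$

If $\mathcal F$ contains the affine functions, choose an $L^2(\nu)$-orthonormal basis $\varphi_0,\dots,\varphi_m$ of them and put $\mathcal K(u,v)=\sum_j\varphi_j(u)\varphi_j(v)$. The affine least-squares fit of $y$ is $u\mapsto\int\mathcal K(u,v)y(v)\,d\nu(v)$. For $\mathcal C_{RB}$, the difference $\Pi y-\Pi y'$ is the affine fit of $y-y'$.

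If a face $\Gamma\ni u_*$ is the set of maximizers of $v\mapsto\ell\cdot v$, we write

$$d(v)=\ell\cdot(u_*-v).$$

This function is nonnegative on $U$ and vanishes there exactly on $\Gamma$.

**Lemma 1.** Fix $\nu$ and $\Gamma$, and put $\theta_0=\sqrt{C_0\nu(\Gamma)}$. For $\mathcal C_{RB}$ and $\Gamma=\{u_*\}$, one may instead put $\theta_0=\nu(\{u_*\})\max_{u\in U}|\mathcal K(u,u_*)|$. If $\theta_0<1$, there exist $\Lambda\ge1$ and $\theta\in(0,1)$, independent of $k,t,x$, such that for all $A\ge0$,

$$|y-y'|\le Ae^{-\Lambda d}\text{ on }U\quad\Longrightarrow\quad|\mathcal V[y]-\mathcal V[y']|\le\theta A.$$

**Proof.** Change $y$ into $y'$ first on $\Gamma$ and then on its complement. The first change moves $\mathcal V$ by at most $\theta_0A$, by (12) or by the formula for the affine fit. By (12), the second moves it by at most $\sqrt{C_0}\,A\,\|e^{-\Lambda d}\mathbf 1_{U\setminus\Gamma}\|$. This norm tends to zero as $\Lambda\to\infty$ by dominated convergence. ∎

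**Proof of Theorem 1.** Take $\Lambda,\theta$ from Lemma 1 and define $\eta>0$ by $\theta e^{3\Lambda\eta}=1$. By the rank assumption, there is $a\in\mathbb R^n$ with $g(t_*,x_*)^Ta=\ell$. Put $F_*=F(t_*,x_*,u_*)$. For small $\tau>0$, define

$$\phi(t,x)=a\cdot\big(x-x_*-(t-t_*)F_*\big)+2\eta(t-t_*)-\eta\tau,$$

$$D=\{(t,x):\ t_*\le t\le t_*+2\tau,\ |x-x_*|\le(t-t_*)\sup|F|\}.$$

We have $a\cdot(F(t_*,x_*,v)-F_*)=-d(v)$. By continuity of $F$, for small $\tau$,

$$\phi(t+h,x+hF(t,x,v))-\phi(t,x)\le h(3\eta-d(v)),\qquad(t,x)\in D,\ v\in U. \tag{13}$$

The given optimal trajectory satisfies $x(t_*+\tau)=x_*+\tau F_*+o(\tau)$. Hence $\phi(t_*+\tau,x(t_*+\tau))=\eta\tau+o(\tau)$. Fix $\tau<(T-t_*)/2$ so small that this number is positive and (13) holds.

Choose a smooth function $0\le\beta\le1$ that is positive at $(t_*+\tau,x(t_*+\tau))$ and has compact support in $\{\phi>0,\ t<t_*+3\tau/2\}$. The function $s\mapsto V_*^s(t_*,x_*)$ is convex, being a supremum of affine functions. Using the given control, we obtain

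$$V_*^s(t_*,x_*)\ge V_*^0(t_*,x_*)+s\int_{t_*}^T\beta(t,x(t))\,dt.$$

The integral is positive. Together with convexity, this proves strict monotonicity on $[0,\infty)$.

Now let $h<\tau/2$ and $w_i=V^s(t_i,\cdot)-V^0(t_i,\cdot)$. For grid times in $[t_*,t_*+2\tau]$, put

$$N_i=\sup_{x:\,(t_i,x)\in D}|w_i(x)|\,e^{-\Lambda\phi(t_i,x)/h}.$$

If $t_i\ge t_*+3\tau/2$, then $N_i=0$. At an earlier position of $D$, all successors lie in $D$, and the two targets differ by

$$hs\beta(t_i,x)+w_{i+1}(x+hF(t_i,x,v)).$$

By (13), the second term has absolute value at most $N_{i+1}e^{\Lambda\phi(t_i,x)/h}e^{3\Lambda\eta}e^{-\Lambda d(v)}$. Apply Lemma 1 to this term and (12) to the first one. Since $\beta\le e^{\Lambda\phi/h}$, we get

$$N_i\le N_{i+1}+\sqrt{C_0}\,hs.$$

Thus $N_i\le\sqrt{C_0}\,Ts$. Since $\phi(\hat t,x_*)=-\eta\tau+O(h)$, estimate (7) follows. ∎

**Proof of Theorem 2.** Put $V^0(t,x)=2x+1-t$. Since $\mathbb E\xi=0$, the target built from $V^0$ at $(t_i,x)$ is

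$$y^0(u)=V^0(t_i,x)-h(1-u)^2.$$

It belongs to all three families, and its maximum is $V^0(t_i,x)$.

*Step 1: changing the target at $u=1$.* Let $\mathbf 1$ be the indicator of $\{1\}$. For $\alpha\in\mathbb R$, put $\Phi(\alpha)=\mathcal V[y^0+\alpha\mathbf 1]-\mathcal V[y^0]$. With $\kappa=C_0/(C_0+1)$, we claim that

$$0\le\Phi(\alpha)\le\kappa\alpha\quad(\alpha\ge0),\qquad\kappa\alpha\le\Phi(\alpha)\le\sqrt{C_0}\,|\alpha|\quad(\alpha\le0). \tag{14}$$

Write $y=y^0+\alpha\mathbf 1$, $Q=\Pi y$, $\Delta=Q-y^0$ and $p=\nu(\{1\})$. The projection inequality $\langle y-Q,y^0-Q\rangle\le0$ and (9) give

$$(p+C_0^{-1})\Delta(1)^2\le\|\Delta\|^2\le\alpha p\,\Delta(1).$$

Hence $\Delta(1)$ lies between $0$ and $\kappa\alpha$. Moreover, $\Phi(\alpha)\ge\Delta(1)$, and $\Phi(\alpha)\le\sqrt{C_0}|\alpha|$ by (12). It remains to show that $Q'(1)\ge0$ for $\alpha>0$. The concave function $Q$ is then maximal at $1$, so $\Phi(\alpha)=\Delta(1)$.

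For $\mathcal C_{RB}$, the number $Q'(1)$ is the slope of the affine fit of the nondecreasing function $\alpha\mathbf 1$. It is therefore nonnegative. For the other two families, suppose that $Q'(1)<0$. There are two cases.

If $Q'(-1)\le0$, then $Q$ is nonincreasing and nonconstant on $U$, while $y$ is nondecreasing. Their covariance under $\nu$ is nonpositive, and $\operatorname{Var}Q>0$ by (9). Hence $\operatorname{Var}(y-Q)>\operatorname{Var}y$. A constant then fits $y$ better than $Q$ does, which is impossible.

If $Q'(-1)>0$, then $Q$ is strictly concave with its vertex in $(-1,1)$. It is an interior point of the family, so $y-Q$ is orthogonal to all quadratics. In particular,

$$\int\Delta(v)(1-v)a(v)\,d\nu(v)=0\qquad\text{for every affine }a.$$

Here $\Delta\ne0$, since $\Delta'(1)=Q'(1)<0$. If $\Delta$ changed sign at most once in $(-1,1)$, we could choose $a$ with $a\Delta\ge0$ on $U$ and with no zeros other than those of $\Delta$. Then $\Delta$ would vanish $\nu$-almost everywhere on $[-1,1)$, contrary to (9). So $\Delta$ has two roots in $(-1,1)$. Since $\Delta(1)\ge0$, it follows that $\Delta'(1)>0$, a contradiction. This proves (14).

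*Step 2: the speed of propagation.* Put $B=\sqrt{C_0}/\kappa\ge1$ and

$$\omega(\Lambda)^2=\sup_{\nu\in\mathcal N}\int_{[-1,1)}e^{-2\Lambda(1-v)}\,d\nu(v).$$

By (9), $\omega(\Lambda)\to0$ as $\Lambda\to\infty$. Fix $\Lambda\ge1$ with $\theta:=\kappa+\sqrt{C_0}B\omega(\Lambda)<1$. Then choose $v_0\in(0,1)$ and $c>0$ so small that

$$\theta\,e^{\Lambda v_0}\,\mathbb Ee^{\Lambda\delta\xi/h}\le1\qquad\text{for }0\le\delta\le ch. \tag{15}$$

Put $b=1-v_0/2$. Let $\sigma(x)=2x+\beta(x)$, where $\beta$ has Lipschitz constant $A$ and vanishes on $(-\infty,b]$. Define

$$w_i=V(t_i,\cdot)-V^0(t_i,\cdot),\qquad E_i(x)=A\exp\Big(\frac\Lambda h\big(x+(1-v_0)(1-t_i)-b\big)\Big).$$

We prove by backward induction that

$$-E_i\le w_i\le BE_i. \tag{16}$$

For $i=k$, this follows from $|\beta(x)|\le A(x-b)_+$. Assume it for $i+1$. The target at $(t_i,x)$ is $y^0+e$, where $e(v)=\mathbb Ew_{i+1}(x+hv+\delta\xi)$. With $E'=E_i(x)/\theta$, inequality (15) gives

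$$-E'e^{-\Lambda(1-v)}\le e(v)\le BE'e^{-\Lambda(1-v)}.$$

By (14), $-\kappa E'\le\Phi(e(1))\le\kappa BE'$. By (12), $|w_i(x)-\Phi(e(1))|\le\sqrt{C_0}B\omega(\Lambda)E'$. These bounds yield (16). Another application of (12) gives

$$\max_u|Q(t_i,x,u)-y^0(u)|\le\sqrt{C_0}\,BE_i(x)/\theta. \tag{17}$$

*Step 3: proof of (i).* Take a smooth concave $\beta$ that vanishes on $(-\infty,b]$ and satisfies $-2\le\beta'<0$ on $(b,\infty)$. By Jensen's inequality, the optimal control from $(t,x)$ is constant. It is the unique root of

$$2u=2+\beta'(x+(1-t)u).$$

This root lies in $[0,1]$ and is smooth in $(t,x)$ by the implicit function theorem. Thus $V_*\in C^\infty$.

Put $\psi(u)=2u-u^2+\beta(u)$. Then $V_*(0,0)=\max_U\psi<1$, and $1$ is not a maximizer because $\psi'(1)<0$. On the other hand, (16) gives $V(0,0)\to V^0(0,0)=1$.

Every trajectory from $0$ has $x_i\le t_i$. For $t_i\le1/4$, this implies $E_i(x_i)\le Ae^{-\Lambda v_0/(4h)}$. By (17), the greedy actions at these times tend to $1$ uniformly. With $\bar u=h\sum_iu_i$, we obtain

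$$J_k=\psi(\bar u)-h\sum_i(u_i-\bar u)^2\le\max_{u\in U}\Big(\psi(u)-\frac{(1-u)^2}4\Big)+o(1).$$

The last maximum is strictly smaller than $\max_U\psi$.

*Step 4: proof of (ii).* Take $\sigma=\beta$, where $\beta$ is smooth and Lipschitz, vanishes on $(-\infty,b]$, and satisfies $\beta(1)=H+1$. The control $u\equiv1$ shows that $V_*(0,0)\ge H$.

Repeat Step 2 with $V^0=0$ and $y^0(u)=-hu^2$. There is no atom at $1$, so $\Phi\equiv0$, and (16) and (17) remain valid. As long as $|x_i|\le v_0/4$, we have $E_i(x_i)\le Ae^{-\Lambda v_0/(4h)}$, so the greedy action is $o(1)$ uniformly. By induction on $i$, for large $k$ the trajectory never leaves this interval. Hence $\sigma(x_k)=0$ and $J_k\to0$. ∎

**Lemma 2.** Let $V(t_k,\cdot)=\sigma$, and suppose that for all $i<k$ and $x$,

$$\Big|V(t_i,x)-\max_{u\in U}\Big(R(t_i,x,u)+\int V(t_{i+1},\cdot)\,dP_{i,x,u}\Big)\Big|\le\varepsilon h.$$

Here $P_{i,x,u}$ are probability measures with mean $x+hF(t_i,x,u)$ and mean squared distance from that mean at most $b^2$. Then $|V-V_*^h|\le Cb\sqrt k+\varepsilon T$, where $C$ depends only on the problem.

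**Proof.** Let $K$ be a common Lipschitz constant in $x$ for $F$, $R/h$ and $\sigma$. Put $L_k=K$ and $L_i=(1+Kh)L_{i+1}+Kh$. These numbers are bounded independently of $k$. We claim that

$$|V(t_i,x)-V_*^h(t_i,y)|\le L_i\big(|x-y|^2+(k-i)b^2\big)^{1/2}+(k-i)\varepsilon h.$$

This is clear for $i=k$. For the induction step, use the same action $u$ at $x$ and $y$. The rewards differ by at most $Kh|x-y|$. If $X'\sim P_{i,x,u}$ and $y'=y+hF(t_i,y,u)$, then

$$\mathbb E|X'-y'|^2\le(1+Kh)^2|x-y|^2+b^2. \tag{18}$$

Apply the induction hypothesis and Jensen's inequality, and then take the maximum over $u$. This proves the claim. Finally, set $y=x$. ∎

**Proof of Theorem 3.** (i) By (4), all vertices $v_0,\dots,v_m$ have positive mass, so the affine fit interpolates at them. With barycentric coordinates $\lambda_j$,

$$Q(t_i,x,u)=R(t_i,x,u)+\sum_j\lambda_j(u)V(t_{i+1},x+hF(t_i,x,v_j)).$$

Since $F$ is affine in $u$, Lemma 2 applies with $b=Mh$ and $\varepsilon=0$.

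(ii) *Step 1: choice of a point.* We show that $U$ has an exposed point $u_*$, that is, a one-point face, such that

$$\nu(\{u_*\})\max_{u\in U}|\mathcal K(u,u_*)|<1. \tag{19}$$

If there are infinitely many exposed points, some of them have arbitrarily small mass, and we are done. Otherwise $U$ is a polytope, because a compact convex set is the closed convex hull of its exposed points (Rockafellar, 1970, §18). We may assume that all its vertices have positive mass.

Call a vertex $w$ *interpolated* if its indicator agrees $\nu$-almost everywhere with an affine function $\lambda_w$. Suppose that all vertices are interpolated. The functions $\lambda_w$ are nonzero and orthogonal, so there are at most $m+1$ of them, and $U$ is a simplex. Their sum equals $1$ at the vertices and hence everywhere. Thus $\nu$ is concentrated on the vertices, which is the excluded case.

Among the vertices that are not interpolated, choose $u_*$ maximizing $\mathcal K(w,w)$. For every such vertex $w$, the Cauchy–Schwarz inequality gives $|\mathcal K(w,u_*)|\le\mathcal K(u_*,u_*)$. For an interpolated vertex, $\nu(\{w\})\mathcal K(w,u_*)=\lambda_w(u_*)=0$. The maximum in (19) is attained at a vertex, so the left side equals $\nu(\{u_*\})\mathcal K(u_*,u_*)$.

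This number is the squared norm of the affine fit of $\mathbf 1_{\{u_*\}}$ divided by $\|\mathbf 1_{\{u_*\}}\|^2$. It is less than $1$ because $u_*$ is not interpolated. This proves (19).

*Step 2: the problem.* Let $\ell$ expose $u_*$. Choose a smooth $0\le\beta\le1$ that is positive exactly on $(0,1)$ and has $|\beta'|\le1$. Take

$$n=m,\quad T=1,\quad f=q=0,\quad g=r=I,\quad\sigma(x)=(2u_*+\ell)\cdot x+\beta(\ell\cdot x).$$

Put

$$s(t,x)=\ell\cdot x+(1-t)\ell\cdot u_*,\qquad V^0(t,x)=(2u_*+\ell)\cdot x+(1-t)(|u_*|^2+\ell\cdot u_*).$$

The point $u_*$ maximizes both $2u_*\cdot u-|u|^2$ and $\ell\cdot u$, and $s+\beta(s)$ is nondecreasing. Hence the constant control $u_*$ is optimal, and $V_*=V^0+\beta(s)\in C^\infty$.

The target built from $V^0$ is $V^0(t_i,x)-h(|u-u_*|^2+d(u))$. By induction, $V=V^0+w_i(s)$ at time $t_i$, where $w_k=\beta$ and

$$w_i(s)=\max_{u\in U}\Big(\int\mathcal K(u,v)w_{i+1}(s-hd(v))\,d\nu(v)-h\big(|u-u_*|^2+d(u)\big)\Big). \tag{20}$$

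All $w_i$ are continuous and vanish outside $[0,1+\max_Ud]$.

*Step 3: exponential growth.* By (19) and Lemma 1, $|w_i(s)|\le\theta^{k-i}e^{\Lambda ks}$. Define $a>0$ by $\theta=e^{-2\Lambda a}$. Then

$$|w_0(s)|\le e^{-\Lambda ak},\qquad0\le s\le a. \tag{21}$$

For $0<\lambda\le1$, put $I_i=\int w_i(s)e^{-\lambda ks}\,ds$. Taking $u=u_*$ in (20) and integrating gives

$$I_i\ge\chi(\lambda)I_{i+1},\qquad\chi(\lambda)=\int\mathcal K(u_*,v)e^{-\lambda d(v)}\,d\nu(v).$$

The kernel reproduces affine functions, so $\chi(0)=1$ and $\chi'(0)=-d(u_*)=0$. Hence $\chi(\lambda)\ge e^{-C\lambda^2}$ for small $\lambda$. Also, $I_k\ge e^{-\lambda^2k}\int_0^\lambda\beta$.

Fix such a $\lambda$ with $(C+1)\lambda\le a/2$. Splitting $I_0$ at $s=a$ and using (21), we get

$$e^{-\lambda ak/2}\int_0^\lambda\beta\ \le\ I_0\ \le\ ae^{-\Lambda ak}+\frac{e^{-\lambda ak}}{\lambda k}\max w_0.$$

Therefore $\max w_0\ge e^{\lambda ak/2}$ for large $k$. Take for $X$ a segment on which $s(0,x)$ ranges over $[0,1+\max_Ud]$. Since $V^0$ is bounded on $X$, the statement follows. ∎

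## B APPENDIX

Let $\rho_\delta$ be the density of $\delta\xi$. Direct differentiation gives $|\nabla\log\rho|\le1$ and $\|D^2\rho\|_{\rm op}\le\rho$. By Taylor's formula,

$$\big|\rho_\delta(y-b)-\rho_\delta(y)+b\cdot\nabla\rho_\delta(y)\big|\le\frac e2\,\frac{|b|^2}{\delta^2}\,\rho_\delta(y),\qquad|b|\le\delta. \tag{22}$$

The next lemma says that a fitted solution is the exact optimal Q-function of a noisy system with the correct mean transitions. This system may depend on the fitted solution.

**Lemma 3.** Under the assumptions of Theorem 4, there are probability densities $p_{i,x,u}$, Borel in their arguments, with mean $\bar x=x+hF(t_i,x,u)$, such that

$$Q(t_i,x,u)=R(t_i,x,u)+\int V(t_{i+1},x')\,p_{i,x,u}(x')\,dx', \tag{23}$$

$$\Big|\frac{p_{i,x,u}(x')}{\rho_\delta(x'-\bar x)}-1\Big|\le5\sqrt{C_0}\,\frac{M^2h^2}{\delta^2}<\frac12. \tag{24}$$

**Proof.** Fix $(t_i,x)$ and omit it from the notation. The target is $R+W$, where

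$$W(v)=\int V(t_{i+1},x')\,\rho_\delta(x'-x-hF(v))\,dx'.$$

Let $A$ be the affine fit of $W$. Put $W^\perp=W-A$ and $\Delta=Q-R-A\in\mathcal F$. Both families contain $R+A$, so the minimality of $Q$ gives $\|\Delta-W^\perp\|\le\|W^\perp\|$. By (4),

$$\max_U|\Delta|\le2\sqrt{C_0}\,\|W^\perp\|.$$

Define

$$G(u,v)=\mathcal K(u,v)+\frac{\Delta(u)W^\perp(v)}{\|W^\perp\|^2}.$$

If $\|W^\perp\|=0$, then $\Delta=0$ and we omit the second term. The function $W^\perp$ is orthogonal to affine functions, and $\|\mathcal K(u,\cdot)\|\le\sqrt{C_0}$ by (4). Therefore, for every affine $a$,

$$\int G(u,\cdot)\,a\,d\nu=a(u),\qquad\int G(u,\cdot)\,W\,d\nu=Q(u)-R(u),\qquad\int|G(u,\cdot)|\,d\nu\le3\sqrt{C_0}. \tag{25}$$

Set

$$p_{i,x,u}(x')=\int G(u,v)\,\rho_\delta(x'-x-hF(v))\,d\nu(v).$$

By the first identity in (25), this function has integral $1$ and first moment $\bar x$. The second identity gives (23).

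Finally, apply (22) with $y=x'-\bar x$ and $b=hg(t_i,x)(v-u)$, so that $|b|\le Mh\le\delta$. Multiply the expansion by $G(u,v)$ and integrate in $v$. The term linear in $b$ disappears, because it is affine in $v$ and vanishes at $v=u$. The remainder is at most $\frac{3e}2\sqrt{C_0}(Mh/\delta)^2\rho_\delta(y)$. This proves (24), and in particular $p_{i,x,u}>0$. ∎

**Proof of Theorem 4.** (i) By Lemma 3, Lemma 2 applies with $b^2=\frac32\delta^2\mathbb E|\xi|^2$. This gives (10). If the fits have uniform error $\varepsilon h$, apply Lemma 3 to the exact projection of each target and use Lemma 2 with this $\varepsilon$.

(ii) Put $\eta=\delta/\sqrt h\in[h^{1/4},1]$. To any path $\tilde x_0=z,\tilde x_1,\dots,\tilde x_k$, assign the controls $u_i=\mu(t_i,\tilde x_i)$. Let $x_i$ be the trajectory of (3) from $z$ under these controls, and put

$$\mathcal L=V_*^h(0,z)-J_k.$$

Then $0\le\mathcal L\le C$ for every path. We compare two laws of the path.

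Under the first law $\mathbb P'$, the state $\tilde x_{i+1}$ has conditional density $p_{i,\tilde x_i,u_i}$. By (23),

$$V(0,z)=\mathbb E'\Big[\sigma(\tilde x_k)+\sum_iR(t_i,\tilde x_i,u_i)\Big].$$

Iterating (18) gives $\mathbb E'|\tilde x_i-x_i|^2\le C\eta^2$. We also know from (i) that $|V-V_*^h|\le C\eta$. Hence

$$\mathbb E'\mathcal L\le C\eta,\qquad\mathbb E'\mathcal L^2\le C\eta. \tag{26}$$

The second law $\mathbb P$ is that of the observations $\tilde x_i=x_i+\delta\sum_{j<i}\xi_j$ in the theorem. Under it, $\tilde x_{i+1}$ has conditional density $\rho_\delta(\,\cdot-\tilde x_i-hF(t_i,x_i,u_i))$. Let $Z_i$ be the ratio of this density to $p_{i,\tilde x_i,u_i}$, evaluated at $\tilde x_{i+1}$.

Let $1\le S\le h^{-1/2}$. Let $\tau$ be the first index $i<k$ with $|\tilde x_i-x_i|>S\eta$, and put $\tau=k$ if there is none. For $i<\tau$,

$$|hF(t_i,x_i,u_i)-hF(t_i,\tilde x_i,u_i)|\le KS\delta\sqrt h.$$

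Using $|\nabla\log\rho_\delta|\le1/\delta$, estimate (24), and $h^2/\delta^2\le\sqrt h$, we obtain $|Z_i-1|\le CS\sqrt h$. The conditional mean of $Z_i$ under $\mathbb P'$ is $1$, so its conditional second moment is at most $1+CS^2h$. Consequently, $Z=\prod_{i<\tau}Z_i$ satisfies $\mathbb E'Z^2\le e^{C_1S^2}$ for a constant $C_1>0$. By the Cauchy–Schwarz inequality and (26),

$$\mathbb E[\mathcal L\mathbf 1_{\{\tau=k\}}]=\mathbb E'[Z\mathcal L\mathbf 1_{\{\tau=k\}}]\le Ce^{C_1S^2/2}\sqrt\eta.$$

Each coordinate $\xi^{(l)}$ satisfies $\mathbb Ee^{\lambda\xi^{(l)}}\le e^{C\lambda^2}$ for small $|\lambda|$. Apply Doob's inequality to the exponentials of the partial sums, with $|\lambda|$ a small multiple of $S\sqrt h$. This gives

$$\mathbb P(\tau<k)=\mathbb P\Big(\max_{i<k}\Big|\sum_{j<i}\xi_j\Big|>S/\sqrt h\Big)\le Ce^{-cS^2}.$$

Take $S^2=\log(1/\eta)/(2C_1)$. Since $\eta\ge h^{1/4}$, this choice is admissible whenever $\eta$ is below a fixed constant. The last two estimates then give $\mathbb E\mathcal L\le C\eta^\gamma$ with $\gamma=\min\{1/4,\,c/(2C_1)\}$. For larger $\eta$, the same bound follows from $\mathcal L\le C$. Together with $|V_*^h-V_*|\le e_k$, this proves (11). ∎
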